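\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite,booktabs,algorithm,algpseudocode}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{ex}}
\newtheorem{problem}{\textbf{Problem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{Fact}{\textbf{Fact}}

\begin{document}

\title{How Many Communication Links Are Needed to Decompose\\ a Pairwise Signal Temporal Logic Task?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many links $N$ agents must keep active to enforce a Signal Temporal Logic (STL) task without giving up too much of the freedom that the task allows. Tasks are conjunctions of polytopic constraints on individual and relative states in $\R^n$, imposed over time windows or at fixed instants, and strictly satisfied by a nominal signal. A decomposition has accuracy $\alpha$ if it implies the task and still allows every two-sided deviation from the nominal signal, scaled by $\alpha$. For fixed $n\geq2$ and fixed $\alpha$ with $2k-1<1/\alpha\leq 2k+1$, $k$ an integer, we prove that $O(N^{1+1/k})$ simultaneously active links always suffice, whatever the number and shape of the polytopes. The optimal worst-case exponent of $N$ equals that of the densest graphs without cycles of length at most $2k$. Our bound is therefore tight for $k=1,2,3,5$, and for all $k$ under Erd\H{o}s' girth conjecture. In contrast, acyclic graphs guarantee no positive accuracy, and decompositions based on Minkowski sums along paths can need all $N(N-1)/2$ links. The main step extends the classical graph spanner theorem to arbitrary linear forms in two vector variables of fixed dimension: some $O(N^{1+1/k})$ of the forms bound all the others in absolute value, up to a factor $2k-1+\varepsilon$.
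\end{abstract}

\section{Introduction}
Signal Temporal Logic (STL) \cite{maler} is a standard language for missions of multi-agent systems. Since a global formula may couple agents that cannot exchange information, it is often rewritten as a conjunction of local formulas that implies it \cite{charitidou,leahy,kanno}. An alternative is to estimate the missing states with observers \cite{zaccherini}. Marchesini, Liu, Lindemann and Dimarogonas \cite{acc,source} made the communication graph part of the decomposition problem. In \cite{source}, the agents select a spanning tree of links, and a task between distant agents is replaced by tasks along the tree path whose truth sets have a small enough Minkowski sum. The treatment of cyclic graphs, and the choice of the graph itself, are left open there.

A decomposition trades links against freedom of motion, and our aim is to determine this trade-off. We say that a decomposition has accuracy $\alpha$ if it retains a fraction $\alpha$ of \emph{every} two-sided deviation from a nominal signal that the original task allows. This includes collective deviations, such as a change in the size of a formation, which can be arbitrarily larger than the margin of any single agent.

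One special case is classical. If all truth sets are scaled copies of one symmetric body centred at the nominal relative states, then the scale factors act as edge lengths, and the problem is that of finding a graph spanner \cite{peleg}. Alth\"ofer et al.\ \cite{althofer} proved that $O(N^{1+1/k})$ edges preserve all distances up to a factor $2k-1$. This is the closest earlier result. Its proof replaces edges by paths, and we show that no such argument can work uniformly over truth sets of different shapes. Results for general systems of linear inequalities allow all shapes, but they lose a factor of order $\sqrt{nN}$, up to logarithms \cite{indyk,woodruff}. Sparsifiers for sums of quadratic forms or of norms lose much less \cite{bss,jlls,reis}, but they control a sum, whereas a conjunction requires control of a maximum. To our knowledge, the number of links needed for a given constant accuracy was not known even for planar agents.

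We work with conjunctions of pairwise polytopic tasks in a fixed dimension $n\geq2$. Eventually tasks are assigned a satisfaction instant in advance, the nominal signal satisfies the task strictly, and links may be switched on and off over time. The contributions are the following.\par
i) We show that acyclic graphs guarantee no positive accuracy, and that decompositions along paths can require the complete graph (Fact \ref{fact:paths}).\par
ii) We prove a spanner theorem for arbitrary linear forms that each involve two agents, with stretch $2k-1+\varepsilon$ and $O(N^{1+1/k})$ forms (Theorem \ref{thm:spanner}). The constant depends only on $n$, $k$ and $\varepsilon$.\par
iii) We deduce that any fixed accuracy $\alpha<1/(2k-1)$ is achieved with $O(N^{1+1/k})$ links at a time. For every $\alpha\in(0,1)$ we identify the optimal exponent with that of the extremal girth problem (Theorem \ref{thm:main}). The upper bound also thins any given decomposition that respects a limited communication range.\par
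iv) We give a centralized randomized algorithm, based on linear programming, that attains the upper bound up to a logarithmic factor (Proposition \ref{prop:alg}).\par
Section \ref{sec:prelim} fixes the notation and Section \ref{sec:problem} states the problem. Section \ref{sec:obstructions} presents the lower bounds. Section \ref{sec:spanner} proves the spanner theorem, which Section \ref{sec:decomposition} turns into a task decomposition. Section \ref{sec:conclusions} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
Vectors are written in bold. The symbol $|\cdot|$ stands for the Euclidean norm of a vector and for the cardinality of a set, $\oplus$ is the Minkowski sum, and $1_U$ is the indicator function of $U$. The agents are $\mathcal V=\{1,\ldots,N\}$, with states $\vec x_i\in\R^n$ and relative states $\vec e_{ij}=\vec x_j-\vec x_i$. A \emph{signal} is a continuous map $\vec x:\R_+\to(\R^n)^N$. No assumption on the dynamics is needed.

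\subsection{Signal Temporal Logic}
A \emph{task} is a finite conjunction
\begin{equation}\label{eq:fragment}
\psi=\bigwedge\nolimits_{l}G_{I_l}\mu_l ,
\end{equation}
where each \emph{window} $I_l\subset\R_+$ is a compact interval, possibly a single instant. The predicate $\mu_l$ is either \emph{independent}, of the form $\vec x_i\in\mathcal B_l$, or \emph{collaborative}, of the form $\vec e_{ij}\in\mathcal B_l$ with $i\neq j$. Its \emph{truth set} $\mathcal B_l\subset\R^n$ is a bounded polytope, and reversing the pair $(i,j)$ negates this set. We write $\vec x\models\psi$ if each $\mu_l$ holds at every time in $I_l$.

An eventually task $F_{[a,b]}\mu$ is brought into this form by fixing $\bar t\in[a,b]$ and imposing $G_{[\bar t,\bar t]}\mu$. This is done in \cite[Lemma 1]{source} for the tasks being decomposed. We assume that it has been done for all eventually tasks, and we measure accuracy with respect to the resulting formula.

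\subsection{Communication and task graphs}
The \emph{task graph} at time $t$ has as its edge set $\mathcal E_\psi(t)$ the unordered pairs that carry a collaborative task whose window contains $t$. These are the links that must be active at time $t$. The \emph{link count} of $\psi$ is $\max_t|\mathcal E_\psi(t)|$.

Let the matrix $S_p$ extract the position from the state, and let $r_c$ be the communication radius. We call $\psi$ \emph{consistent} if every collaborative truth set lies in $\{\vec e:|S_p\vec e|\leq r_c\}$, so that the task keeps each active link in range. This is the condition imposed on the new tasks in \cite[Sec.\ V-C]{source}.

\subsection{Graphs without short cycles}
Let $\ex_k(N)$ be the largest number of edges in a simple graph on $N$ vertices with no cycle of length at most $2k$, and let
\[
\beta_k:=\limsup_{N\to\infty}\frac{\log \ex_k(N)}{\log N}-1 .
\]
It is known that $\ex_k(N)=O(N^{1+1/k})$ and $\beta_k>0$ for every $k\geq1$, and that $\ex_k(N)=\Theta(N^{1+1/k})$ for $k=1,2,3,5$ \cite{benson,furedi}. Erd\H{o}s' girth conjecture \cite{erdos} asserts the last estimate for all $k$.

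\section{Problem Formulation}\label{sec:problem}
Let a task $\psi$ and a nominal signal $\bar{\vec x}$ be given.
\begin{assumption}\label{ass:strict}
Along $\bar{\vec x}$, the argument of each predicate $\mu_l$ lies in the interior of $\mathcal B_l$ at all times in $I_l$.
\end{assumption}
\begin{definition}\label{def:accuracy}
A signal $\vec d$ is an \emph{admissible deviation} if $\bar{\vec x}+\vec d\models\psi$ and $\bar{\vec x}-\vec d\models\psi$. A task $\bar\psi$ is a decomposition of $\psi$ with \emph{accuracy} $\alpha\in(0,1]$, or an \emph{$\alpha$-decomposition}, if
\begin{subequations}
\begin{align}
&\vec x\models\bar\psi\ \Rightarrow\ \vec x\models\psi&&\text{for every signal }\vec x,\label{eq:sound}\\
&\bar{\vec x}+\alpha\vec d\models\bar\psi&&\text{for every admissible }\vec d.\label{eq:accurate}
\end{align}
\end{subequations}
\end{definition}

Taking $\vec d=\vec 0$ gives $\bar{\vec x}\models\bar\psi$. Hence $\bar\psi$ has no conflicting conjunction in the sense of \cite{source}, and it is dynamically feasible whenever $\bar{\vec x}$ is. If the truth sets are symmetric about the nominal values, then \eqref{eq:accurate} says that $\bar\psi$ retains a copy of the whole solution set of $\psi$, scaled by $\alpha$.

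\begin{problem}\label{problem}
Let $L_n(N,\alpha)$ be the least integer $L$ such that every pair $(\psi,\bar{\vec x})$ on $N$ agents in $\R^n$ that satisfies Assumption \ref{ass:strict} has an $\alpha$-decomposition with link count at most $L$. Determine the growth of $L_n(N,\alpha)$ in $N$.
\end{problem}

In \cite{source}, accuracy is measured for one task at a time, as the sum of the scale factors along its path. The next example shows why we use a joint measure.

\begin{example}\label{ex:scalable}
Let $n\geq2$ and $N\geq3$, and let $\bar{\vec x}_i\equiv\vec p_i$, where no three of the points $\vec p_i$ are collinear. For $\theta>0$, impose $G_{[0,1]}(\vec e_{ij}\in\mathcal B_{ij})$ on all pairs, with
\[
\mathcal B_{ij}=\{c(\vec p_j-\vec p_i):\tfrac12\leq c\leq\tfrac32\}\oplus[-\theta,\theta]^n .
\]
The formation must keep its shape but may change its size: the deviation $\vec d_i\equiv\vec p_i/2$ is admissible. For $N=3$, the method of \cite{source} can replace $\mathcal B_{13}$ by two half-size copies on the links $(1,2)$ and $(2,3)$. The scale factors add up to one, which is optimal. Yet each link now carries two thin sets with different directions, and the freedom to change size vanishes as $\theta\to0$.
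\end{example}

\section{Obstructions to accurate decompositions}\label{sec:obstructions}
The two facts below hold even if $\bar\psi$ uses arbitrary subsets of $\R^n$ as truth sets, on any pairs of agents. They are proved in the Appendix.

Call $\bar\psi$ \emph{path-based} at time $t$ if every collaborative truth set of $\psi$ that is active at $t$, say on $(i,j)$, contains the Minkowski sum of the local sets along some path from $i$ to $j$ in $\mathcal E_{\bar\psi}(t)$. Here the local set of a link is the intersection of the truth sets of $\bar\psi$ that are active on it. The decompositions of \cite{acc,source} are path-based, and so are those given by graph spanners.

\begin{Fact}(Trees and paths)\label{fact:paths}
Fix $\alpha\in(0,1]$ and the points in Example \ref{ex:scalable}. If $\theta$ is small enough, then every $\alpha$-decomposition $\bar\psi$ has the following properties at all but finitely many $t\in[0,1]$: i) $\mathcal E_{\bar\psi}(t)$ contains a cycle; ii) if $\bar\psi$ is path-based at $t$, then $\mathcal E_{\bar\psi}(t)$ contains all $N(N-1)/2$ pairs.
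\end{Fact}

\begin{Fact}(Girth)\label{fact:girth}
If $n\geq2$, $k\geq1$ and $1/(2k+1)\leq\alpha\leq1$, then $L_n(N,\alpha)\geq \ex_k(N)/(4k)$.
\end{Fact}

By Fact \ref{fact:paths}, a sparse and accurate decomposition has to use implications that no single path provides. We show next that, once these are used, Fact \ref{fact:girth} gives the correct exponent.

\section{Sparsification of pairwise constraints}\label{sec:spanner}
Time plays no role in this section, and $\vec x$ is a vector of states. A \emph{pairwise system} $E$ is a finite indexed family of linear forms, called \emph{rows},
\[
r_e(\vec x)=h_{e,u}(\vec x_u)+h_{e,v}(\vec x_v),\qquad e\in E .
\]
The \emph{ends} $u\neq v$ of $e$ are agents, and the \emph{halves} $h_{e,u},h_{e,v}$ are arbitrary nonzero linear forms on $\R^n$. We write $v\in e$ if $v$ is an end of $e$, and $e-v$ for the other end. For $F\subseteq E$, let $\|\vec x\|_F=\max_{e\in F}|r_e(\vec x)|$. Empty maxima are zero. A subfamily $H\subseteq E$ is a \emph{$\tau$-spanner} if $\|\vec x\|_E\leq\tau\|\vec x\|_H$ for all $\vec x$.

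\begin{theorem}\label{thm:spanner}
Let $n\geq1$ and $k\geq2$ be integers and let $\tau>2k-1$. Every pairwise system on $N$ agents has a $\tau$-spanner with at most $C(n,k,\tau)N^{1+1/k}$ rows. For every $\beta>\beta_k$, it also has one with at most $C(n,k,\tau,\beta)N^{1+\beta}$ rows.
\end{theorem}

The idea is to find a short even cycle of rows in which consecutive rows have nearly equal halves at their common agent. The alternating sum of these rows should nearly cancel. The difficulty is that the two halves of a row can be huge while their sum is small, as happens in Example \ref{ex:scalable}, so that the errors dominate. We prove that, inside a suitably dense subsystem and for a constant fraction of its rows, this effect is confined to a bounded number of global directions. These directions are then handled by the pigeonhole principle.

We write $a\lesssim b$ if $a\leq Cb$, where $C$ depends only on $n$ and on those of the parameters $k,\beta,\gamma,\Delta,\varepsilon,w,p$ that are in use. It never depends on $N$ or on the rows.

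\subsection{Cores and their normalization}
For a system $F$, let $V(F)$ be the set of ends of its rows. Let $n_v$ be the dimension of the span of its halves at $v$, and let $s(F)=\sum_v n_v$. Then
\[
|V(F)|\leq s(F)\leq\min\{n|V(F)|,\,2|F|\}.
\]
To \emph{split} an agent means to replace it by several copies with independent states and to assign each of its halves to one copy. An inequality between rows that holds for all states after splitting also holds before, since all copies may be given the same state.

\begin{definition}
Let $\gamma,\Delta>0$. A nonempty system $F$ with $M=|F|$, $s=s(F)$ and $D=M/s$ is a \emph{$(\gamma,\Delta)$-core} if every agent is an end of at most $\Delta D$ rows and
\begin{equation}\label{eq:core}
|F'|/M\leq\bigl(s(F')/s\bigr)^{1+\gamma}\qquad\forall F'\subseteq F .
\end{equation}
\end{definition}

Cores are found by an extremal choice, in the spirit of the regularization in \cite{es}.

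\begin{lemma}\label{lem:core}
For each $\beta\in(0,1]$ there is $\Delta=\Delta(n,\beta)$ with the following property. Every system of $m\geq1$ rows on $N$ agents has a subfamily which, after splitting, is a $(\beta/2,\Delta)$-core with $M/s^{1+\beta}\gtrsim m/N^{1+\beta}$.
\end{lemma}
\begin{proof}
Let $\gamma=\beta/2$. Choose a nonempty subfamily $F_0$ that maximizes $|F_0|/s(F_0)^{1+\beta}$, with parameters $M_0$, $s_0$ and $D_0=M_0/s_0\geq1/2$. The maximum is at least $m/(nN)^{1+\beta}$. Split each agent of $F_0$ into as few copies as possible, each with at most $\lceil D_0\rceil\leq2D_0$ rows. This gives at most $s_0+2M_0/D_0=3s_0$ copies. The size $s'$ computed after splitting therefore satisfies $s(F')\leq s'(F')\leq3ns_0$ for all $F'\subseteq F_0$.

Now choose a nonempty $F\subseteq F_0$ that maximizes $|F|/s'(F)^{1+\gamma}$, and let $M=|F|$ and $s=s'(F)$. Then \eqref{eq:core} holds for the split system. The two maximality properties give
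\[
M_0\Bigl(\frac{s}{3ns_0}\Bigr)^{1+\gamma}\leq M\leq M_0\Bigl(\frac{s}{s_0}\Bigr)^{1+2\gamma}.
\]
Hence $s\gtrsim s_0$ and $M\gtrsim M_0$. Since $s\leq3ns_0$, we obtain $D\gtrsim D_0$, which gives the degree bound, and also $M/s^{1+\beta}\gtrsim M_0/s_0^{1+\beta}$.
\end{proof}

In Lemmas \ref{lem:scaling}--\ref{lem:ports}, $F$ is a $(\gamma,\Delta)$-core and agents range over $V(F)$. We first normalize the halves. This is a variant of the Barthe--Forster scaling \cite{barthe,forster}. Block scalings of this kind were used for rank bounds in \cite{dgos}.

\begin{lemma}\label{lem:scaling}
There are linear surjections $\vec x_v\mapsto\vec\xi_v\in\R^{n_v}$, weights $\lambda_e>0$ and vectors $\vec b_{e,v}\in\R^{n_v}$ such that $h_{e,v}(\vec x_v)=\lambda_e\vec b_{e,v}^T\vec\xi_v$ and
\begin{equation}\label{eq:isotropy}
\sum_{v\in e}|\vec b_{e,v}|^2=1\ \ \forall e,\qquad \sum_{e\ni v}\vec b_{e,v}\vec b_{e,v}^T=D\,I_{n_v}\ \ \forall v .
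\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For functions on agents and on rows we use the norms
\[
\|\vec\xi\|_p^p=\frac1s\sum_v|\vec\xi_v|^p,\qquad\|y\|_p^p=\frac1M\sum_e|y_e|^p,
\]
and the inner products $\langle\cdot,\cdot\rangle$ associated with $p=2$. Both measures have total mass at most one. Define
\[
(A\vec\xi)_e=\sum_{v\in e}\vec b_{e,v}^T\vec\xi_v,\qquad (Pf)_v=\frac1D\sum_{e\ni v}f_{e-v},
\]
so that $r_e(\vec x)=\lambda_e(A\vec\xi)_e$. The matrix $P$ is symmetric and nonnegative, with row sums at most $\Delta$. Thus $\|Pf\|_p\leq\Delta\|f\|_p$.

\begin{lemma}\label{lem:smoothing}
For every $p\geq2$ there is an integer $j=j(p,\gamma)$ such that $\|P^jf\|_p\lesssim\|f\|_2$ for all $f\geq0$.
\end{lemma}
\begin{proof}
Let $U,W$ be sets of $as$ and $bs$ agents. The degree bound gives $\langle1_W,P1_U\rangle\leq\Delta\min\{a,b\}$. Applying \eqref{eq:core} to the rows with both ends in $U\cup W$ gives $\langle1_W,P1_U\rangle\leq2(n(a+b))^{1+\gamma}$. Take the geometric mean of these bounds with weights $\vartheta=(1+\gamma)/(2+\gamma)>1/2$ and $1-\vartheta$. This yields $\langle1_W,P1_U\rangle\lesssim(ab)^\vartheta$.

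Fix $p_0\in(1/\vartheta,2)$ and let $p_1>2$ be its conjugate exponent. If $f,g\geq0$ and $\|f\|_{p_0}=\|g\|_{p_0}=1$, then integration over level sets and Markov's inequality give
\[
\langle g,Pf\rangle\lesssim\Bigl(\int_0^\infty\min\{1,u^{-p_0}\}^{\vartheta}\,du\Bigr)^2\lesssim1 .
\]
By duality, $\|Pf\|_{p_1}\lesssim\|f\|_{p_0}\leq\|f\|_2$. For $q\geq2$, H\"older's inequality gives $(Pf)^{q/2}\leq\Delta^{q/2-1}P(f^{q/2})$. So $P$ is bounded from exponent $q$ to exponent $qp_1/2$. Iterate until the exponent exceeds $p$.
\end{proof}

\subsection{The approximate kernel of a core}
For graphs, expansion of small sets limits the number of small Laplacian eigenvalues \cite{abs,lot}. We need a statement of this type for $A$, whose rows see only one direction of each state. The proof uses random hyperplane hashing \cite{charikar}. The point is that $\ell$ hyperplanes cut a high-dimensional set of rows into exponentially small parts, while each agent meets only polynomially many parts.

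\begin{lemma}\label{lem:kernel}
There are $\delta\in(0,1/2]$ and $R$, depending only on $n,\gamma,\Delta$, such that the span $Z$ of the eigenvectors of $A^*A$ with eigenvalue below $\delta$ has dimension at most $R$. Moreover, $\|\vec z\|_4\lesssim\|\vec z\|_2$ for all $\vec z\in Z$.
\end{lemma}
\begin{proof}
Let $\delta\leq1/2$ be arbitrary for now. By \eqref{eq:isotropy}, the operator $T=I-A^*A$ is given by
\[
(T\vec\xi)_v=-\frac1D\sum_{e\ni v}(\vec b_{e,e-v}^T\vec\xi_{e-v})\,\vec b_{e,v},
\]
so $|T\vec\xi|\leq P|\vec\xi|$ at every agent. The eigenvalues of $T$ on $Z$ are at least $1/2$. Hence each $\vec z\in Z$ equals $T^j\vec z'$ with $\|\vec z'\|_2\leq2^j\|\vec z\|_2$. Lemma \ref{lem:smoothing} gives $\|\vec z\|_4\lesssim\|\vec z\|_2$, uniformly in $\delta$.

Suppose that $Z\neq\{\vec 0\}$, let $\vec z^1,\ldots,\vec z^K$ be an orthonormal basis of $Z$, and put
\[
\vec q_{e,v}=K^{-1/2}\,[\vec b_{e,v}^T\vec z^i_v]_{i=1}^K\in\R^K .
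\]
From \eqref{eq:isotropy} and the definition of $Z$,
\begin{equation}\label{eq:moments}
\frac1M\sum_e\sum_{v\in e}\vec q_{e,v}\vec q_{e,v}^T=\frac{I_K}{K},\quad
\frac1M\sum_e\Bigl|\sum_{v\in e}\vec q_{e,v}\Bigr|^2\leq\delta .
\end{equation}
By convexity, $|\vec q_{e,v}|^4\leq K^{-1}\sum_i|\vec z_v^i|^4$. So $Y_e=\sum_{v\in e}|\vec q_{e,v}|^2$ has mean one over the rows and, by the degree bound, second moment $\lesssim1$. By the Paley--Zygmund inequality, $Y_e\geq1/2$ for at least $2c_0M$ rows, where $c_0=c_0(n,\gamma,\Delta)\in(0,1/2]$ does not depend on $\delta$.

Choose an integer $\ell\geq1$ such that
\begin{equation}\label{eq:ell}
(\ell+1)^n(3/4)^{\ell\gamma/(1+\gamma)}+(8/9)^\ell\leq c_0/4,
\end{equation}
and set $\delta=c_0/(16\ell^2)$. Let $\vec q_e$ be the longer of the two vectors of row $e$, and $\vec q'_e$ the other one. By \eqref{eq:moments} and Markov's inequality, there is a set $F^*$ of at least $c_0M$ rows with $|\vec q_e|\geq1/2$ and $|\vec q_e+\vec q'_e|\leq1/(4\ell)$. For these rows, the angle between $\vec q_e$ and $-\vec q'_e$ is at most $\arcsin(1/(2\ell))\leq\pi/(4\ell)$.

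Draw $\ell$ independent uniformly random oriented hyperplanes through the origin of $\R^K$. Each separates two vectors with probability equal to their angle divided by $\pi$. For $\sigma\in\{+,-\}^\ell$, let $F_\sigma$ consist of the rows $e\in F^*$ for which $\vec q_e$ and $-\vec q'_e$ both have sign pattern $\sigma$. Let $a_\sigma=|F_\sigma|/M$. A union bound gives $\mathbb E\sum_\sigma a_\sigma\geq c_0/2$.

For a fixed agent $v$, the vectors $\pm\vec q_{e,v}$ lie in a subspace of dimension at most $n$. The hyperplanes cut it into at most $(\ell+1)^n$ open cells. So $v$ belongs to at most $(\ell+1)^n$ of the sets $V(F_\sigma)$, and \eqref{eq:core} gives
\[
\sum\nolimits_\sigma a_\sigma^{1/(1+\gamma)}\leq\sum\nolimits_\sigma s(F_\sigma)/s\leq(\ell+1)^n .
\]
Next fix $e\in F^*$. If $f\in F^*$ and $\vec q_f$ makes an angle of at most $\pi/3$ with $\vec q_e$, then $\vec q_f^T\vec q_e/|\vec q_e|\geq1/4$. By \eqref{eq:moments}, there are at most $16M/K$ such rows $f$. Any other $f\in F^*$ receives the sign pattern of $e$ with probability at most $(2/3)^\ell$. Hence $\mathbb E\sum_\sigma a_\sigma^2\leq(2/3)^\ell+16/K$.

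With $\kappa=(3/4)^\ell$, every $a\geq0$ satisfies $a\leq\kappa^{\gamma/(1+\gamma)}a^{1/(1+\gamma)}+a^2/\kappa$, as is seen by treating $a\leq\kappa$ and $a>\kappa$ separately. Summing over $\sigma$, taking expectations and using \eqref{eq:ell}, we obtain $c_0/2\leq c_0/4+16/(\kappa K)$. Thus $K\leq R:=64/(\kappa c_0)$.
\end{proof}

\subsection{Bounding the halves of the rows}
Nothing is known about the weights $\lambda_e$, and a row of small weight says little about $\vec\xi$. We therefore delete rows in order of increasing weight, and bound the halves of each deleted row using only the rows still present. The deletions follow the pattern of expander pruning \cite{sw}, and the passage from exponent $2$ to exponent $p$ is a form of Moser iteration \cite{moser}.

\begin{lemma}\label{lem:halves}
There are a subspace $X_0$ of the state space, of codimension $\lesssim1$, and a set $B\subseteq F$ with $|B|\gtrsim M$, such that for every $p\geq2$
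\begin{equation}\label{eq:tail}
\sum_v\ \max_{e\in B,\,e\ni v}|h_{e,v}(\vec x_v)|^p\lesssim s\,\|\vec x\|_F^p\qquad\forall\vec x\in X_0 .
\end{equation}
Only the constant in \eqref{eq:tail} depends on $p$.
\end{lemma}
\begin{proof}
Let $\delta$ and $Z$ be as in Lemma \ref{lem:kernel}, and let $\eta=\delta/36$. Choose $\omega=\omega(n,\gamma,\Delta)\in(0,1/n)$ so small that $(nu)^{1+\gamma}\leq\eta u/2$ for $0\leq u\leq2\omega$, and that
\begin{equation}\label{eq:deloc}
\|\vec z1_U\|_2\leq\tfrac12\|\vec z\|_2\quad\text{whenever }\vec z\in Z,\ |U|\leq\omega s .
\end{equation}
This is possible because $\|\vec z1_U\|_2\leq\omega^{1/4}\|\vec z\|_4$. If $s<8/(\eta\omega)$, take $X_0=\{\vec x:\vec\xi=\vec0\}$ and $B=F$. Otherwise $\omega s\geq1$ and, since $M\geq s/2$, the integer $m_0=\lfloor\eta\omega M/4\rfloor$ is positive and $m_0\gtrsim M$.

\emph{Step 1: pruning.} Start from $F_1=F$ and $S_1=V(F)$. In round $i=1,\ldots,m_0$, select a row $e_i\in F_i$ of least weight and delete it. Then, while some remaining agent has lost more than $\eta D$ of its rows in total, discard this agent and delete its remaining rows. Let $F_{i+1}$ and $S_{i+1}$ be the rows and agents that are left.

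The set $U$ of discarded agents never has more than $\omega s$ elements. Indeed, consider the first moment at which it does, so that $|U|\leq2\omega s$. A row lost by an agent before it is discarded is either selected or joins it to an agent discarded earlier. By \eqref{eq:core},
\[
\eta D|U|\leq2m_0+M\Bigl(\frac{n|U|}{s}\Bigr)^{1+\gamma}\leq\frac{\eta\omega M}{2}+\frac{\eta D|U|}{2}.
\]
This gives $|U|\leq\omega s$, a contradiction. As $|V(F)|\geq s/n$, each $S_i$ is nonempty. Every $v\in S_i$ has at most $\eta D$ rows outside $F_i$, so
\begin{equation}\label{eq:intact}
\frac1D\sum_{e\in F_i,\,e\ni v}\vec b_{e,v}\vec b_{e,v}^T\succeq\tfrac12I_{n_v}.
\end{equation}
In particular $F_i\neq\emptyset$, and all rounds can be carried out. Define $S=S_{m_0}$ and
\[
B=\{e_1,\ldots,e_{m_0}\},\qquad X_0=\{\vec x:\vec\xi1_S\perp Z\}.
\]
The codimension of $X_0$ is at most $R$.

\emph{Step 2: exponent two.} Fix $\vec x\in X_0$ and $i\leq m_0$. Put $\vec\xi'=\vec\xi1_{S_i}$ and $y=(A\vec\xi)1_{F_i}$. On $F_i$ we have $A\vec\xi'=y$. On the other rows, $(A\vec\xi')_e^2\leq\sum_{v\in e}|\vec\xi'_v|^2$, and each $v\in S_i$ has at most $\eta D$ such rows. Hence
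\[
\|A\vec\xi'\|_2\leq\|y\|_2+\sqrt\eta\,\|\vec\xi'\|_2 .
\]
Write $\vec\xi'=\vec z+\vec z^\perp$ with $\vec z\in Z$ and $\vec z^\perp\perp Z$. Then $\|\vec z^\perp\|_2\leq\delta^{-1/2}\|A\vec\xi'\|_2$. Since $\vec\xi'1_S=\vec\xi1_S$ is orthogonal to $\vec z$, we have $\|\vec z1_S\|_2^2=-\langle\vec z^\perp,\vec z1_S\rangle$. Together with \eqref{eq:deloc}, this gives $\|\vec z\|_2\leq2\|\vec z1_S\|_2\leq2\|\vec z^\perp\|_2$. Therefore
\[
\|\vec\xi'\|_2\leq3\|\vec z^\perp\|_2\leq3\delta^{-1/2}\|y\|_2+\tfrac12\|\vec\xi'\|_2,
\]
and so $\|\vec\xi'\|_2\lesssim\|y\|_2$.

\emph{Step 3: exponent $p$.} Let $f_v=|\vec\xi'_v|$ and $g_v=D^{-1}\sum_{e\ni v}|y_e|$. The degree bound and H\"older's inequality give $\|g\|_p\lesssim\|y\|_p$. For $e\in F_i$ and $v\in e$ we have $|\vec b_{e,v}^T\vec\xi_v|\leq|y_e|+f_{e-v}$. By \eqref{eq:intact}, $f\leq2g+2Pf$. Iterating this $j$ times, with $j$ from Lemma \ref{lem:smoothing}, yields $\|f\|_p\lesssim\|g\|_p+\|f\|_2\lesssim\|y\|_p$. Since $|y_e|\leq\|\vec x\|_F/\lambda_e$,
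\begin{equation}\label{eq:stage}
\frac1s\sum_{v\in S_i}|\vec\xi_v|^p\lesssim\frac{\|\vec x\|_F^p}{M}\sum_{e\in F_i}\lambda_e^{-p}.
\end{equation}

\emph{Step 4: summing over scales.} For an integer $l$, consider the rows of $B$ with weight in $[2^l,2^{l+1})$. If there are any, let $e_{i(l)}$ be the first. They all have their ends in $S_{i(l)}$, their halves at $v$ are at most $2^{l+1}|\vec\xi_v|$ in absolute value, and all rows of $F_{i(l)}$ have weight at least $2^l$. By \eqref{eq:stage}, the left side of \eqref{eq:tail} is
\[
\lesssim\frac{s\|\vec x\|_F^p}{M}\sum_{e\in F}\ \sum_{l:\,2^l\leq\lambda_e}\frac{2^{lp}}{\lambda_e^p}\lesssim s\|\vec x\|_F^p ,
\]
which concludes the proof.
\end{proof}

\subsection{From short cycles to spanners}
Consider the seminorm
\[
|h|_*=\sup\{|h(\vec y_v)|:\vec y\in X_0,\ \|\vec y\|_F\leq1\}
\]
on the span of the halves of $B$ at an agent $v$. It is finite, since \eqref{eq:tail} gives $|h_{e,v}|_*\lesssim s^{1/p}$ for $e\in B$. Fix $k\geq2$ and $\varepsilon>0$. Within a system $E$, we say that $H$ \emph{covers} a row $e$ if
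\begin{equation}\label{eq:cover}
|r_e(\vec x)|\leq(2k-1)\|\vec x\|_H+\varepsilon\|\vec x\|_E\qquad\forall\vec x .
\end{equation}
This relation is preserved when $E$ is enlarged or a splitting is undone.

\begin{lemma}\label{lem:ports}
Let $\Lambda\geq1$, and let $B_1\subseteq B$ be a nonempty set of rows whose halves satisfy $|h|_*\leq\Lambda$. There are $B_2\subseteq B_1$ with $|B_2|\gtrsim|B_1|$, and a splitting of each agent into $\lesssim\Lambda^n$ copies, called \emph{ports}, that turns $B_2$ into a multigraph $\Gamma$ such that:\par
i) any two halves $h,h'$ at one port satisfy $|h-h'|_*\leq1$;\par
ii) if the ends of $e\in B_2$ are joined in $\Gamma$ by a path of at most $2k-1$ rows, all in $H$, then $H$ covers $e$ within $F$.
\end{lemma}
\begin{proof}
Take the quotient of the state space by the sum of $X_0$ and the null space of $\|\cdot\|_F$. It is a normed space of dimension $R'\lesssim1$. By Auerbach's lemma it has a basis of unit vectors whose coordinate functionals have norm one. Lift this basis to states $\vec x^1,\ldots,\vec x^{R'}$ with $\|\vec x^j\|_F=1$. Up to a vector annihilated by all rows, every state is then of the form
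\[
\vec x=\vec y+\sum\nolimits_jc_j\vec x^j,\qquad \vec y\in X_0,\quad|c_j|\leq\|\vec x\|_F,
\]
and $\|\vec y\|_F\leq(R'+1)\|\vec x\|_F$.

Let $\varepsilon'=\min\{1,\varepsilon/(3k(R'+1))\}$. Partition $[-1,1]^{R'}$ into $\lesssim1$ boxes of side at most $\varepsilon'$. Let $B_2$ be a largest set of rows of $B_1$ whose vectors $[r_e(\vec x^j)]_j$ lie in one box. At each agent, partition the ball $\{|h|_*\leq\Lambda\}$ into at most $(1+4\Lambda/\varepsilon')^n$ cells of diameter at most $\varepsilon'$, by the usual volume argument. Orient each row arbitrarily, and give each cell one port for heads and one for tails. Then i) holds and $\Gamma$ is bipartite.

For ii), assume that $e\notin H$, since otherwise \eqref{eq:cover} is trivial. The path and $e$ form an even cycle of length at most $2k$. Let $\varrho$ be the alternating sum of its rows. The choice of $B_2$ gives $|\varrho(\vec x^j)|\leq k\varepsilon'$. Each port on the cycle contributes to $\varrho$ the difference of two halves in one cell, so $|\varrho(\vec y)|\leq2k\varepsilon'\|\vec y\|_F$. Hence $|\varrho(\vec x)|\leq\varepsilon\|\vec x\|_F$, which implies \eqref{eq:cover}.
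\end{proof}

A large value of $\Lambda$ produces many ports and lowers the degrees of $\Gamma$. By \eqref{eq:tail}, however, it also makes the balls of $\Gamma$ small. In the ball-growing argument \cite{awerbuch,peleg} below, the second effect compensates for the first.

\begin{lemma}\label{lem:cover}
Let $E$ have $m\geq1$ rows on $N$ agents, at most $w$ of them on any pair. There are sets $\emptyset\neq H\subseteq E_c\subseteq E$ such that $H$ covers every row of $E_c$ and
\begin{equation}\label{eq:ratio}
|H|/|E_c|\lesssim\bigl(N^{1+1/k}/m\bigr)^{k/(k-1)}.
\end{equation}
For $\beta\in(\beta_k,1]$, there are also such sets with $|H|/|E_c|\lesssim N^{1+\beta}/m$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:core} with exponent $1/k$, and Lemma \ref{lem:halves} to the resulting core $F$. The \emph{level} of $e\in B$ is the least $\Lambda\in\{1,2,4,\ldots\}$ that bounds $|\cdot|_*$ on both of its halves. Since $\sum_\Lambda1/(2\Lambda)=1$, the set $B_1$ of rows of some level $\Lambda$ has at least $|B|/(2\Lambda)$ elements. Lemma \ref{lem:ports} gives a multigraph with $\gtrsim M/\Lambda$ edges on $\lesssim\Lambda^ns$ ports. Repeatedly delete ports whose degree is below the initial ratio $d$ of edges to ports. This leaves a nonempty subgraph $\Gamma'$ with minimum degree at least
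\[
d\gtrsim D\Lambda^{-n-1}.
\]
Take a row of $\Gamma'$, and let $h$ be its half of larger seminorm. Let $\nu_j$ be the number of ports within distance $j$ in $\Gamma'$ of the port of $h$. We claim that, with $p=n+k(n+1)$,
\begin{equation}\label{eq:ball}
\nu_k\lesssim s\Lambda^{n-p}.
\end{equation}
This is clear if $\Lambda<8k$. Otherwise $|h|_*>\Lambda/2$, so some $\vec y\in X_0$ with $\|\vec y\|_F\leq1$ gives $h$ an absolute value above $\Lambda/2$. At $\vec y$, the absolute values of the two halves of a row differ by at most one, and so do those of two halves at one port. Every port within distance $k$ therefore carries a half of absolute value at least $\Lambda/2-2k\geq\Lambda/4$. By \eqref{eq:tail}, these ports belong to $\lesssim s\Lambda^{-p}$ agents of $F$. This proves \eqref{eq:ball}.

Since $\nu_1\geq d/w$, there is $j\in\{1,\ldots,k-1\}$ with $\nu_{j+1}/\nu_j\leq(w\nu_k/d)^{1/(k-1)}$. Let $H$ be a breadth-first spanning tree of the ball of radius $j+1$. Let $E_c\supseteq H$ be the set of edges of $\Gamma'$ with an end in the ball of radius $j$. The ends of such an edge are joined by at most $2j+1\leq2k-1$ tree edges, so $H$ covers $E_c$. Moreover, $|H|\leq\nu_{j+1}$ and $|E_c|\geq d\nu_j/2$. Hence
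\[
\Bigl(\frac{|H|}{|E_c|}\Bigr)^{k-1}\lesssim\frac{\nu_k}{d^k}\lesssim\frac{s}{D^k}=\Bigl(\frac{s^{1+1/k}}{M}\Bigr)^k,
\]
and \eqref{eq:ratio} follows from Lemma \ref{lem:core}.

For the last statement, apply Lemma \ref{lem:core} with exponent $\beta$. Choose $\beta'\in(\beta_k,\beta)$ and $p\geq2$ with $(1+n/p)(1+\beta')\leq1+\beta$. Lemma \ref{lem:ports}, with $B_1=B$ and $\Lambda\lesssim s^{1/p}$, gives $\gtrsim M$ rows $E_c:=B_2$ on $\lesssim s^{1+n/p}$ ports. As in \cite{althofer}, scan these rows and put a row in $H$ unless its ends are already joined by at most $2k-1$ rows of $H$. Then $H$ covers $E_c$, and it is a simple graph without cycles of length at most $2k$. Thus $|H|\lesssim s^{(1+n/p)(1+\beta')}\leq s^{1+\beta}\lesssim MN^{1+\beta}/m$.
\end{proof}

We can now prove Theorem \ref{thm:spanner}.

\begin{proof}
Choose $\varepsilon\in(0,1/2)$ with $(2k-1)/(1-2\varepsilon)\leq\tau$. The rows on one pair of agents span a space of dimension at most $2n$, and they lie in the unit ball of the norm dual to $\|\cdot\|_E$. Keep a maximal $\varepsilon$-separated subset of them. This leaves at most $w=(1+2/\varepsilon)^{2n}$ rows per pair. Every dropped row differs from a kept one by at most $\varepsilon\|\vec x\|_E$ at every $\vec x$.

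Apply Lemma \ref{lem:cover} to the kept rows, remove $E_c$, and repeat until no row is left. Let $H^*$ be the union of the sets $H$. By \eqref{eq:cover},
\[
\|\vec x\|_E\leq(2k-1)\|\vec x\|_{H^*}+2\varepsilon\|\vec x\|_E ,
\]
so $H^*$ is a $\tau$-spanner. To bound its size, charge $|H|/|E_c|\leq1$ to each removed row, and number the rows in reverse order of removal. At least $j$ rows are present in the round that removes row $j$. By \eqref{eq:ratio},
\[
|H^*|\lesssim\sum_{j\geq1}\min\Bigl\{1,\Bigl(\frac{N^{1+1/k}}{j}\Bigr)^{\frac{k}{k-1}}\Bigr\}\lesssim N^{1+1/k}.
\]
The second part of Lemma \ref{lem:cover} gives instead $|H^*|\lesssim\sum_{j\leq wN^2}N^{1+\beta}/j\lesssim N^{1+\beta}\log(2N)$. Since $\beta\in(\beta_k,1]$ is arbitrary, the logarithm can be absorbed.
\end{proof}

\section{Task Decomposition}\label{sec:decomposition}
\subsection{The number of links}
The main result answers Problem \ref{problem}. Table \ref{tab} lists the ranges of $\alpha$ in which it gives the order of growth unconditionally.

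\begin{theorem}\label{thm:main}
Let $n\geq2$ and $\alpha\in(0,1)$, and let $k$ be the integer with $2k-1<1/\alpha\leq2k+1$. There is $C=C(n,\alpha)$ such that the following hold.\par
i) Under Assumption \ref{ass:strict}, every task $\psi$ of the form \eqref{eq:fragment} has an $\alpha$-decomposition $\bar\psi$ of the same form with link count at most $CN^{1+1/k}$. It satisfies $\mathcal E_{\bar\psi}(t)\subseteq\mathcal E_\psi(t)$ for all $t$, and it is consistent if $\psi$ is.\par
ii) Under Assumption \ref{ass:strict}, if $\psi$ has a consistent $\alpha_0$-decomposition with any number of links, then it has a consistent $\alpha\alpha_0$-decomposition with link count at most $CN^{1+1/k}$.\par
iii) $\ex_k(N)/(4k)\leq L_n(N,\alpha)\leq CN^{1+1/k}$, and
\[
\limsup_{N\to\infty}\frac{\log L_n(N,\alpha)}{\log N}=1+\beta_k .
\]
\end{theorem}
\begin{proof}
i) If $k=1$ or there is no collaborative task, take $\bar\psi=\psi$. Otherwise fix $\tau$ with $2k-1<\tau<1/\alpha$, and $\varepsilon>0$ with $\varepsilon+\alpha(1+\varepsilon)\leq1/\tau$. Write the collaborative tasks as finitely many inequalities $\vec a_e^T\vec e_{ij}(t)\leq z_e$ for $t\in I_e$, where $\vec a_e\neq\vec0$ and the pair $i<j$ depends on $e$. By Assumption \ref{ass:strict} and compactness, the slacks $\sigma_e(t)=z_e-\vec a_e^T\bar{\vec e}_{ij}(t)$ are at least some $\sigma_0>0$ on their windows.

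Choose a finite time grid that contains the endpoints of all windows, and such that each slack varies by at most $\varepsilon\sigma_0$ between consecutive grid points. A \emph{piece} is a grid point or a closed interval between consecutive grid points. For each piece $J$, fix $t_J\in J$ and consider the pairwise system $E_J$ with rows
\[
r_e(\vec x)=\vec a_e^T(\vec x_j-\vec x_i)/\sigma_e(t_J),\qquad J\subseteq I_e .
\]
Let $H_J$ be a $\tau$-spanner of $E_J$ given by Theorem \ref{thm:spanner}. On each pair $(i,j)$ that carries a row of $H_J$, impose
\begin{equation}\label{eq:local}
G_J\Bigl(\vec e_{ij}\in\vec c+\tfrac1\tau\bigl((\mathcal B-\vec c)\cap(\vec c-\mathcal B)\bigr)\Bigr).
\end{equation}
Here $\vec c=\bar{\vec e}_{ij}(t_J)$, and $\mathcal B$ is the intersection of the truth sets on $(i,j)$ whose windows contain $J$. Equivalently, \eqref{eq:local} requires $|r_e(\vec x(t)-\bar{\vec x}(t_J))|\leq1/\tau$ for all $t\in J$ and all rows of $E_J$ on this pair. Let $\bar\psi$ be the conjunction of all tasks \eqref{eq:local} and of the independent tasks of $\psi$.

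The truth set in \eqref{eq:local} is a polytope contained in $\mathcal B$. So $\bar\psi$ has the form \eqref{eq:fragment} and inherits consistency, and $\mathcal E_{\bar\psi}(t)\subseteq\mathcal E_\psi(t)$ by construction. Each time lies in at most three pieces, which gives the link count.

To prove \eqref{eq:sound}, let $\vec x\models\bar\psi$ and $t\in I_e$. Some piece satisfies $t\in J\subseteq I_e$. The spanner property gives $r_e(\vec x(t)-\bar{\vec x}(t_J))\leq1$, which is $\vec a_e^T\vec e_{ij}(t)\leq z_e$.

To prove \eqref{eq:accurate}, let $\vec d$ be admissible, $e\in E_J$ and $t\in J$. Then $|r_e(\vec d(t))|\leq\sigma_e(t)/\sigma_e(t_J)\leq1+\varepsilon$ and $|r_e(\bar{\vec x}(t)-\bar{\vec x}(t_J))|\leq\varepsilon$. By the choice of $\varepsilon$, the signal $\bar{\vec x}+\alpha\vec d$ satisfies \eqref{eq:local}. It satisfies the independent tasks by convexity.

ii) Let $\phi$ be the given decomposition. All sufficiently small constant deviations are admissible for $\psi$, so \eqref{eq:accurate} shows that $(\phi,\bar{\vec x})$ satisfies Assumption \ref{ass:strict}. If $\vec d$ is admissible for $\psi$, then so is $-\vec d$, and hence $\alpha_0\vec d$ is admissible for $\phi$. It remains to apply i) to $\phi$.

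iii) The two bounds are Fact \ref{fact:girth} and i). They settle the exponent for $k=1$. For $k\geq2$, using the second part of Theorem \ref{thm:spanner} in the proof of i) gives $L_n(N,\alpha)=O(N^{1+\beta})$ for every $\beta>\beta_k$.
\end{proof}

\begin{table}[t]
\centering
\caption{Worst-case link count for fixed $n\geq2$ and fixed $\alpha$}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\alpha$ & $[\frac13,1)$ & $[\frac15,\frac13)$ & $[\frac17,\frac15)$ & $[\frac1{11},\frac19)$\\
\midrule
$L_n(N,\alpha)$ & $\Theta(N^2)$ & $\Theta(N^{3/2})$ & $\Theta(N^{4/3})$ & $\Theta(N^{6/5})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
If $\bar{\vec x}$ is constant and the collaborative tasks share one window, then this window can serve as the only piece. The selected graph is then static, and a $\tau$-spanner gives accuracy $1/\tau$. The task in the proof of Fact \ref{fact:girth} is of this kind. Taking $k=1$ there shows that, for $n\geq2$, a $3$-spanner can need $\Omega(N^2)$ rows. So, unlike for graphs \cite{althofer}, Theorem \ref{thm:spanner} fails if $\tau=2k-1$ is allowed.
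\end{remark}

\subsection{Computational aspects}
The extremal choices in Section \ref{sec:spanner} need not be computed. Say that $H$ \emph{$\tau$-implies} a row $e$ if $|r_e(\vec x)|\leq\tau\|\vec x\|_H$ for all $\vec x$. By linear programming duality, this holds if and only if
\begin{equation}\label{eq:lp}
r_e=\sum_{f\in H}c_fr_f\quad\text{for some }c\text{ with }\sum_{f\in H}|c_f|\leq\tau .
\end{equation}
This certificate takes the place of the Minkowski inclusion along a path. Algorithm \ref{alg} combines it with a standard sampling scheme in the style of Clarkson \cite{clarkson}.

\begin{algorithm}[t]
\caption{Selection of a $\tau$-spanner of $E$}\label{alg}
\begin{algorithmic}[1]
\State $H\gets\emptyset$, $U\gets E$
\While{$U\neq\emptyset$}
\Repeat
\State add to $H$ an independent uniform element of $U$
\Until{\eqref{eq:lp} holds for at least half of the rows of $U$}
\State remove these rows from $U$
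\EndWhile
\State \Return $H$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Let $k\geq2$, $\tau>2k-1$ and $Q=\lceil C(n,k,\tau)N^{1+1/k}\rceil$. For a nonempty pairwise system $E$ on $N$ agents, Algorithm \ref{alg} returns a $\tau$-spanner after an expected number of at most $8Q(1+\log_2|E|)$ draws. Each draw adds at most one row and requires at most $|E|$ linear programs.
\end{proposition}
\begin{proof}
A row leaves $U$ only when it is $\tau$-implied, so the output is a $\tau$-spanner. Consider a list of $4Q+1$ independent draws from $U$. An entry that is not $\tau$-implied by the other entries belongs to every $\tau$-spanner of the list. By Theorem \ref{thm:spanner}, there are at most $Q$ such entries. By symmetry, the last entry is one of them with probability below $1/4$. By Markov's inequality, a block of $4Q$ draws then $\tau$-implies at least half of $U$ with probability at least $1/2$. So each pass of the outer loop takes at most $8Q$ draws in expectation, and there are at most $1+\log_2|E|$ passes.
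\end{proof}

The constants produced by our proof are large, and we have not optimized them. The algorithm does not use their values.

\section{Conclusions}\label{sec:conclusions}
For strictly satisfied pairwise polytopic tasks in a fixed dimension, the number of links needed for a given accuracy has the same exponent as the girth problem, whatever the shapes of the truth sets. Attaining it requires cyclic graphs and implications that go beyond single paths. We have not designed feedback laws for the resulting graphs, and our link selection is centralized. Further open questions are the dependence of the constants on $n$ and $\alpha$, and the exact trade-off for predicates that involve three or more agents.

\appendices
\section{}
\subsection{A test for the lower bounds}
Both facts concern a task $\psi=\bigwedge G_{[0,1]}(\vec e_{ij}\in\mathcal B_{ij})$ with a constant nominal signal. Let $\bar\psi$ be an $\alpha$-decomposition of it. Fix $t^*\in(0,1)$ that is not an endpoint of a window of $\bar\psi$, and let $\mathcal E=\mathcal E_{\bar\psi}(t^*)$.

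\begin{lemma}\label{lem:test}
Let $\vec u\in(\R^n)^N$. Suppose that for each link $(r,s)\in\mathcal E$ there is a constant admissible deviation $\vec d$, depending on the link, with $\vec u_s-\vec u_r=\alpha(\vec d_s-\vec d_r)$. Then the state $\bar{\vec x}+\vec u$ satisfies every predicate of $\psi$.
\end{lemma}
\begin{proof}
Let $\zeta:\R_+\to[0,1]$ be continuous, with $\zeta(t^*)=1$ and with support in an interval that contains no endpoint of a window of $\bar\psi$. We check that $\bar{\vec x}+\zeta\vec u\models\bar\psi$. On a window that does not contain $t^*$, the signal is nominal. A collaborative task active at $t^*$ holds by \eqref{eq:accurate}, because $\zeta\vec d$ is admissible by convexity. An independent task on agent $i$ holds by \eqref{eq:accurate}, because translating all agents by $\zeta\vec u_i/\alpha$ is admissible. Now apply \eqref{eq:sound} and evaluate at $t^*$.
\end{proof}

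\subsection{Proof of Fact \ref{fact:paths}}
\begin{proof}
For distinct $i,j,r$, the vectors $\vec p_r-\vec p_i$ and $\vec p_j-\vec p_i$ are linearly independent. For small $\theta$ we thus have, for all such triples,
\begin{equation}\label{eq:outside}
\vec p_j-\vec p_i+\tfrac\alpha2(\vec p_r-\vec p_i)\notin\mathcal B_{ij}.
\end{equation}
Recall that the deviation $\vec d_i\equiv\vec p_i/2$ is admissible.

i) Suppose that agent $i$ has no neighbour in $\mathcal E$ except possibly $r\neq i$. Let $\vec u_i=-\frac\alpha2(\vec p_r-\vec p_i)$, and let $\vec u$ vanish at all other agents. Lemma \ref{lem:test} applies and contradicts \eqref{eq:outside} for any third agent $j$. So every agent has at least two neighbours, and $\mathcal E$ contains a cycle.

ii) Consider a path from $i$ to $j$ whose first link is $(i,r)$ with $r\neq j$. By \eqref{eq:accurate}, the local set of this link contains $(1+\frac\alpha2)(\vec p_r-\vec p_i)$, and every other local set contains the nominal relative state. The Minkowski sum then contains the point in \eqref{eq:outside}, so it is not included in $\mathcal B_{ij}$. Hence $(i,j)$ must itself be a link.
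\end{proof}

\subsection{Proof of Fact \ref{fact:girth}}
\begin{proof}
We adapt the girth argument for spanners \cite{peleg,althofer}. Every graph has a bipartite subgraph with at least half of its edges. So there is a graph $\mathcal G$ on $\mathcal V$ with at least $\ex_k(N)/2$ edges and no cycle of length at most $2k+1$. Give its edges pairwise non-parallel unit vectors $\vec a_e\in\R^n$, and choose $\eta\in(0,1]$ with $(1+\eta)|\vec a_e^T\vec a_f|\leq1$ for $e\neq f$. Let $\bar{\vec x}\equiv\vec0$, and give the edge $e$ the truth set $\{\vec y\in[-2,2]^n:|\vec a_e^T\vec y|\leq1\}$. Assumption \ref{ass:strict} holds.

Fix an edge $e=(i,j)$. Let $\rho_e$ be the path distance in $\mathcal G$ when $e$ has length one and all other edges have length $1+\eta$. If $g:\mathcal V\to\R$ is $1$-Lipschitz for $\rho_e$, then the deviation $\vec d_v=g(v)\vec a_e$ is admissible, by the choice of $\eta$.

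Give each link $(r,s)\in\mathcal E$ the length $\rho_e(r,s)$. Let $c(v)$ be the resulting distance from $i$ to $v$ in $\mathcal E$, truncated at $2k+2$. On every link, $|c(s)-c(r)|\leq\rho_e(r,s)$. So $c(s)-c(r)=g(s)-g(r)$ for one of the $1$-Lipschitz functions $g=\pm\min\{\rho_e(r,\cdot),|c(s)-c(r)|\}$. Lemma \ref{lem:test} applies to $\vec u_v=\alpha c(v)\vec a_e$ and gives $c(j)\leq1/\alpha\leq2k+1$. Thus $\mathcal E$ contains a path from $i$ to $j$ of length at most $2k+1$.

Call the unweighted distance in $\mathcal G$ between the ends of a link its \emph{span}. For every link other than $(i,j)$ on this path, the span is strictly smaller than the length. The spans along the path therefore add up to at most $2k$, and this also holds if the path is the single link $(i,j)$.

For each link of span at most $2k$, fix one shortest unweighted path in $\mathcal G$ between its ends, independently of $e$. Concatenating these paths gives a walk from $i$ to $j$ in $\mathcal G$ with at most $2k$ edges. The walk uses $e$, since otherwise $\mathcal G$ would have a cycle of length at most $2k+1$. Every edge of $\mathcal G$ thus lies on one of the fixed paths, and so $\ex_k(N)/2\leq2k|\mathcal E|$.
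\end{proof}

\end{document}
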